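# Constant versus Adaptive Policies for Sound Acyclic Free-Choice Decision Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic decision Petri net, a controller deactivates transitions and is paid according to which places get marked. We ask for which payoff functions the controller loses nothing by fixing its deactivations in advance, and we answer this question for sound acyclic free-choice workflow nets. For three explicit families of additive and multiplicative functions, a constant policy is always optimal and can be computed in polynomial time. For every other fixed rational function of finitely many goal places, constant policies can be suboptimal, and the threshold problem is NP-complete for constant policies and PSPACE-complete for adaptive ones, even if all rates are 1. The hard cases include the goal of marking one place while avoiding another.

## 1 Introduction

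Markov decision processes (MDPs) are the usual model for making decisions in the presence of randomness. Their policies observe the global state, which for a concurrent system is expensive both to represent and to monitor. The stochastic decision Petri nets (SDPNs) of Wittbold, Bernemann, Heckel, Heindel and König [16] describe such systems compactly. Transitions fire at random, a controller may deactivate some of them, and a reward is paid once all places of a given set have been marked.

The analysis in [16] concerns safe, acyclic and free-choice (SAFC) nets under *constant* policies, which choose the deactivated transitions before the run starts. The policy problem is then $\mathsf{NP}^{\mathsf{PP}}$-complete. The authors support these restrictions with two observations: many workflows are SAFC nets, and permanent monitoring is unrealistic.

This raises the question of what the restriction to constant policies costs. A well-designed workflow is *sound*, meaning that it can always terminate properly. For which objectives is it pointless to monitor a sound workflow?

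We classify all objectives on sound SAFC workflow nets. Constant policies are optimal on all such nets exactly for three families of objectives, which we call *tame*. For these, an optimal policy is found in polynomial time by one backward pass through the net. For every other fixed objective, the policy problem is NP-complete for constant policies and PSPACE-complete for adaptive ones. It is then also PSPACE-complete to decide whether monitoring helps on a given net. A non-constant Boolean objective is tame precisely if it is a conjunction of unnegated variables or a disjunction of literals.

For a fixed number of goals, the adaptive problem is polynomial on explicitly given MDPs. Our lower bound comes from races between concurrent transitions, which determine what the controller knows when it has to decide. As a by-product, we show that the problem of optimal positional policies, left as future work in [16], is PSPACE-complete for SAFC nets. We also show that evaluating a constant policy, which is PP-complete for SAFC nets [16], takes polynomial time on sound ones.

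Three proofs are deferred to the appendix.

## 2 Preliminaries

We write $[\varphi]$ for $1$ if $\varphi$ holds and for $0$ otherwise. Numbers in the input are rationals in binary.

**Complexity Classes:** Hardness refers to polynomial-time many-one reductions. We use two standard problems [8]. *Monotone 3-SAT*, in which each clause has only positive or only negative literals, is NP-complete. Truth of quantified Boolean formulas in conjunctive normal form is PSPACE-complete, and by padding we may assume that each clause has exactly three distinct variables.

**Stochastic Decision Petri Nets:** An SDPN consists of places $P$, transitions $T$ with pre-sets ${}^\bullet t\neq\emptyset$ and post-sets $t^\bullet$, rates $\Lambda(t)>0$, an initial marking $m_0$, controllable transitions $C\subseteq T$, and a reward function $R\colon\mathcal P(P)\to\mathbb Q$ listed on its support. We put $\Lambda(A)=\sum_{t\in A}\Lambda(t)$.

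All our nets are SAFC. That is, arcs have weight one, no reachable marking has two tokens on a place, the graph has no cycle, and any two pre-sets are equal or disjoint. A *cell* $c$ is a maximal set of transitions with the same pre-set ${}^\bullet c$. We fix a topological order of the cells. For each cell we also fix one place $p_c\in{}^\bullet c$, its *leader*.

A *policy* $\pi$ maps each finite firing sequence to a set $D\subseteq C$ of deactivated transitions. One of the enabled transitions outside $D$ then fires, with probability proportional to its rate. If there is none, the run stops. Let $\mathit{pl}$ be the set of places marked at some point of the run. The *payoff* is $V(\mathit{pl})=\sum_{Q\subseteq \mathit{pl}}R(Q)$, and the *value* of $\pi$ is the expected payoff.

We write $\mathrm{opt}(N)$ for the maximal value of a policy, and $\mathrm{opt}_c(N)$ for the maximal value of a constant policy $\pi\equiv D$. By backward induction, $\mathrm{opt}(N)$ is attained by a policy that depends only on the current marking and the places seen so far. These are the positional policies of [16].

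A set $D$ *blocks* a cell $c$ if $c\subseteq D$, and $c$ is *blockable* if $c\subseteq C$. No cell fires twice (Lemma 2.1). A run under a constant policy $D$ can therefore be generated in two stages. First draw, independently for each unblocked cell, an *outcome* $\sigma(c)\in c\setminus D$ with probability proportional to its rate. Then let the enabled cells fire their outcomes at rates $\Lambda(c\setminus D)$.

**Sound Workflow Nets:** A workflow net [1] has a source place $p_{\rm in}$ and a sink place $p_{\rm out}$, every node lies on a path between them, and $m_0=\{p_{\rm in}\}$. It is *sound* if $\{p_{\rm out}\}$ is reachable from every reachable marking and every transition is enabled in some reachable marking. Soundness refers to the net without deactivations. By a *sound net* we mean an SDPN whose underlying net is a sound SAFC workflow net.

A policy is *completing* if all its runs end in $\{p_{\rm out}\}$. In such a run, a cell $c$ fires iff $p_c\in\mathit{pl}$. In a sound net, every constant policy that blocks no cell is completing. Moreover, every policy $\pi$ has a *completion* $\bar\pi$, which follows $\pi$ until it would stop and deactivates nothing afterwards.

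The following facts are known; for the second see [14, Lemma 3.1]. Appendix A.1 proves them in our setting.

**Lemma 2.1.**
1. *In a SAFC net, every firing sequence remains fireable when sorted by the order of the cells. In a run, no place is marked twice and no cell fires twice.*
2. *In a sound net, no reachable marking contains two distinct places connected by a directed path.*

## 3 Objectives for sound decision nets

We first separate the shape of a reward function from the net to which it is applied.

**Definition 3.1.** An *objective* is a function $f\colon\{0,1\}^\ell\to\mathbb Q$ with $\ell\ge1$. An *$f$-net* is a sound net with distinct goal places $g_1,\dots,g_\ell$ and payoff $f([g_1\in\mathit{pl}],\dots,[g_\ell\in\mathit{pl}])$.

The rewards $R(Q)$ are then the coefficients of the multilinear polynomial of $f$, and every reward function arises in this way. For a fixed objective $f$ we consider three problems:

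- **$f$-CPOL:** Given an $f$-net $N$ and a rational $\theta$, is $\mathrm{opt}_c(N)>\theta$?
- **$f$-APOL:** Given an $f$-net $N$ and a rational $\theta$, is $\mathrm{opt}(N)>\theta$?
- **$f$-GAIN:** Given an $f$-net $N$, is $\mathrm{opt}(N)>\mathrm{opt}_c(N)$?

**Definition 3.2.** An objective is *tame* if it has one of the following forms, where $\alpha\in\mathbb Q$ and $u_j\colon\{0,1\}\to\mathbb Q_{\ge0}$:

- (A) $\ \alpha+\sum_j\beta_jx_j$, with $\beta_j\ge0$ for all $j$;
- (M⁺) $\ \alpha+\prod_ju_j(x_j)$, with $u_j(0)\le u_j(1)$ for all $j$;
- (M⁻) $\ \alpha-\prod_ju_j(x_j)$, where each $j$ satisfies $u_j(0)\ge u_j(1)$ or $u_j(0)=0$.

**Theorem 3.3.** *Let $f$ be an objective. The following holds on sound SAFC workflow nets.*

1. *If $f$ is tame, then $\mathrm{opt}_c(N)=\mathrm{opt}(N)$ for every $f$-net $N$. An optimal constant policy and its value are computable in polynomial time, even if $f$ is part of the input and given as in Definition 3.2.*
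2. *If $f$ is not tame, then $\mathrm{opt}_c(N)<\mathrm{opt}(N)$ for some $f$-net $N$. The problem $f$-CPOL is NP-complete, and $f$-APOL and $f$-GAIN are PSPACE-complete. All of this remains true for nets in which every rate is 1.*

The two parts are proved in Sections 4 and 5.

**Corollary 3.4.** *An objective with values in $\{0,1\}$ falls under the first case iff it is constant, a conjunction of unnegated variables, or a disjunction of literals.*

*Proof.* Such a conjunction has form (M⁺), and such a disjunction has form (M⁻). Conversely, let $f$ be tame and non-constant. In form (A), two non-zero coefficients would give three values, so $f=x_j$.

Now consider a product of non-negative factors that takes exactly two values. Suppose that two factors take values $0<a<b$ and $a'<b'$. Then $aa'<ab'<bb'$ gives three values. Hence either only one factor is non-constant, or every non-constant factor has a zero. In both cases the product takes its larger value exactly on a conjunction of literals. In form (M⁺) these literals are unnegated and $f$ is their conjunction. In form (M⁻), $f$ is the negation of the conjunction. ∎

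**Example 3.5.** The goals "mark both $g_1$ and $g_2$" and "if $g_1$ is marked, mark $g_2$ as well" are tame. The goal "mark $g_1$ but not $g_2$" is not. Neither is $(x_1\vee x_2)\wedge\neg x_3$, the objective on which the algorithm of [16] is illustrated.

## 4 An algorithm for sound decision nets

In a complete run, every token that waits for a cell is eventually consumed. We can therefore charge the whole future of a cell to its leader and ignore its other pre-places.

**Proposition 4.1.** *Let $N$ be a sound net. Let $U(M)=\sum_{p\in M}\beta_p$, or let $U(M)=\prod_{p\in P}u_p([p\in M])$ with $u_p\ge0$. Among all completing policies, both the maximum and the minimum of $\mathbb E[U(\mathit{pl})]$ are attained by constant policies that block no cell. These policies, and the expectation under any given constant policy that blocks no cell, are computable in polynomial time.*

*Proof.* *Weights.* Order the ring $\mathbb Q[X,X^{-1}]$ by the sign of the leading coefficient, so that $X$ is infinitely large. We give each place a weight $w(p)\ge0$ in this ring and put $w(M)=\prod_{p\in M}w(p)$.

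For a sum, let $w(p)=1+\beta_pX^{-1}$. Then $w(M)$ is $1+U(M)X^{-1}$ plus lower terms.

For a product, let $I=\{p\mid u_p(0)=0\}$. Put $w(p)=u_p(1)X$ for $p\in I$, and $w(p)=u_p(1)/u_p(0)$ otherwise. Then $w(M)$ has degree at most $|I|$, and its coefficient of $X^{|I|}$ is $U(M)/\prod_{p\notin I}u_p(0)$.

In both cases it suffices to optimize $\mathbb E[w(\mathit{pl})]$. We treat the maximum, as the minimum is symmetric.

*Recursion.* Call $A$ *admissible* for $c$ if $A\ne\emptyset$ and $c\setminus C\subseteq A\subseteq c$. Put $Z(p)=1$ if $p$ is not a leader. In reverse order of the cells, define
$$Z(t)=\prod_{q\in t^\bullet}w(q)Z(q),\qquad Z(p_c)=\max_{A\text{ admissible}}\ \sum_{t\in A}\frac{\Lambda(t)}{\Lambda(A)}Z(t).\tag{1}$$
Let $A_c$ attain the maximum, and let $D=T\setminus\bigcup_cA_c$.

*Optimality.* For a run with current marking $m$ and set $M\supseteq m$ of places marked so far, let
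$$\Phi=w(M)\prod_{p\in m}Z(p).$$
If $c$ is enabled, then $\Phi=\Phi_c\,Z(p_c)$, where $\Phi_c=w(M)\prod_{p\in m\setminus{}^\bullet c}Z(p)\ge0$. Since no place is marked twice, firing $t\in c$ turns $\Phi$ into $\Phi_c\,Z(t)$.

Fix any policy, and condition on the history and on $c$ being the next cell to fire. The active transitions of $c$ form an admissible set $A$, and $t\in A$ fires with probability $\Lambda(t)/\Lambda(A)$. By (1), $\Phi$ does not increase in expectation, and under $D$ its expectation is preserved. A complete run ends with $\Phi=w(\mathit{pl})$, because $Z(p_{\rm out})=1$. Hence every completing policy satisfies
$$\mathbb E[w(\mathit{pl})]\le w(p_{\rm in})Z(p_{\rm in}),$$
with equality for $D$. If the sets $A_c$ are prescribed instead, the same computation evaluates the corresponding constant policy.

*Running time.* Let $\rho$ be the maximum in (1). Then $\sum_{t\in A}\Lambda(t)(Z(t)-\rho)\le0$ for all admissible $A$, with equality exactly for the maximizers. This sum is largest for the admissible set $(c\setminus C)\cup\{t\in c\mid Z(t)\ge\rho\}$. So it suffices to try the sets $(c\setminus C)\cup\{t\in c\mid Z(t)\ge Z(t')\}$ for $t'\in c$.

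It remains to bound the size of the numbers. Fix the sets $A_c$ and regard the weights as indeterminates. Started in a reachable marking $m$, the argument above shows that $\prod_{p\in m}Z(p)$ is the expected product of the weights of the places marked later. It thus has degree at most one in each weight. Every place occurs in a reachable marking and all $Z(p)$ are non-zero polynomials, so each $Z(p)$ has the same property.

No cancellation occurs when (1) is expanded. Hence no term of the expansion uses a place twice, and therefore none uses a cell twice. Thus $Z(p)$ is a sum of at most $2^{|T|}$ products, each containing at most one weight per place and one probability per cell. Over a common denominator, it has polynomial size. ∎

Blocking a cell can destroy soundness. Its effect can nevertheless be read off from the graph of the net.

**Lemma 4.2.** *In a sound net, let $D\subseteq C$ block no cell, let $B$ be a set of blockable cells, and let $D'=D\cup\bigcup B$. The runs under $D$ and $D'$ can be coupled so that their sets $M$ and $M'$ of marked places satisfy*
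$$q\in M'\iff q\in M\text{ and }p_c\notin M\text{ for every }c\in B\text{ with a path to }q.$$

*Proof.* Use the same outcomes $\sigma$ in both runs. Then $q\in M'$ iff $q=p_{\rm in}$, or $q\in\sigma(c)^\bullet$ for some $c\notin B$ with ${}^\bullet c\subseteq M'$. The same rule without the condition $c\notin B$ describes $M$. Induction along the order of the cells gives $M'\subseteq M$, as well as the implication from right to left.

Now suppose that some $c\in B$ with a path to $q$ fires under $D$, and take the first such cell in the order. By the implication just proved, ${}^\bullet c\subseteq M'$. Under $D'$, the token on $p_c$ is never consumed.

Assume $q\in M'$. Sort the run under $D'$ and cut it just before $q$ is consumed, or at its end if this never happens. The resulting marking contains both $p_c$ and $q$, contradicting Lemma 2.1. ∎

**Corollary 4.3.** *Given a sound net with an arbitrary reward function, the value of a constant policy is computable in polynomial time. In particular, $f$-CPOL is in NP for every $f$.*

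*Proof.* Let $B$ be the set of cells blocked by the given policy $D'$, and let $D=D'\setminus\bigcup B$. The value is $\sum_QR(Q)\,\mathbb P(Q\subseteq M')$. By Lemma 4.2, the event $Q\subseteq M'$ says that certain places lie in $M$ and certain others do not. Its indicator is a product as in Proposition 4.1. ∎

**Proposition 4.4.** *The first part of Theorem 3.3 holds.*

*Proof.* In forms (A) and (M⁺), the objective is non-decreasing. So $\bar\pi$ is at least as good as $\pi$, and Proposition 4.1 applies.

In form (M⁻), we have to minimize the expectation of $U(M)=\prod_ju_j([g_j\in M])$. Let $I=\{j\mid u_j(0)=0\}$, and let $B$ consist of the blockable cells with a path to some $g_j$, $j\in I$. Put
$$U^*(M)=U(M)\prod_{c\in B}[p_c\notin M].$$
Let $D$ be the constant policy from Proposition 4.1 that minimizes the expectation of $U^*$.

Consider a run of any policy $\pi$ and its continuation under $\bar\pi$, with sets of marked places $M\subseteq\bar M$. We claim that $U(M)\ge U^*(\bar M)$. We may assume $U^*(\bar M)>0$. Then $g_j\in\bar M$ for all $j\in I$, and no cell of $B$ fires.

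Suppose that $g_j\notin M$ for some $j\in I$. Take the first transition of the continuation that has a path to $g_j$. No earlier transition of the continuation marks one of its pre-places, so it was already enabled when $\pi$ stopped. Its cell was therefore blocked at that moment and belongs to $B$, a contradiction. Hence the factors with $j\in I$ agree on $M$ and $\bar M$. The other factors are non-increasing, which proves the claim. It follows that
$$\mathbb E^\pi[U]\ge\mathbb E^{\bar\pi}[U^*]\ge\mathbb E^D[U^*].$$

The constant policy $D'=D\cup\bigcup B$ attains this bound. To see this, use the coupling of Lemma 4.2. If $M$ contains no leader of a cell of $B$, then $M'=M$. Otherwise $M'$ misses some $g_j$ with $j\in I$, so $U(M')=0$. In both cases $U(M')=U^*(M)$. ∎

Soundness is essential here. The $\mathsf{NP}^{\mathsf{PP}}$-hardness proof in [16] uses a single conjunction of places as its objective.

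## 5 Complexity analysis for non-tame objectives

### 5.1 Dilemmas

We show that every non-tame objective can be used to pay the controller for guessing a bit.

**Definition 5.1.** A function $F\colon\{0,1\}^h\to\mathbb Q$ has a *dilemma* if, for some coordinate $z$ (written last), there are rational distributions $\nu_0,\nu_1$ with full support on $\{0,1\}^{h-1}$ such that
$$G(d,z)=\sum_a\nu_d(a)F(a,z)$$
satisfies $G(z,z)>G(1-z,z)$ for both $z=0$ and $z=1$.

Let $f^{(j)}$ be obtained from $f$ by replacing $x_j$ with the product $yy'$ of two new variables.

**Lemma 5.2.** *If $f$ is not tame, then either $f$ has a dilemma, or $f$ is non-increasing in some $x_j$ and $f^{(j)}$ has a dilemma.*

*Proof.* For a dilemma it suffices to find a rational function $\mu$ on $\{0,1\}^{h-1}$ with
$$\sum_a\mu(a)=0,\qquad\sum_a\mu(a)F(a,0)>0>\sum_a\mu(a)F(a,1).$$
Indeed, $\nu_0$ and $\nu_1$ are then obtained by adding $\varepsilon\mu$ and $-\varepsilon\mu$ to the uniform distribution, for small $\varepsilon>0$. Write $F=F|_{z=0}+z\,\partial_zF$. Such a $\mu$ exists whenever
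$$1,\quad F|_{z=0},\quad\partial_zF\quad\text{are linearly independent.}\tag{2}$$

Assume that $f$ has no dilemma, so that (2) fails for $f$ at every coordinate. Identify $f$ with its multilinear polynomial, and let $E$ index the variables on which it depends. Every function of one variable is tame, so $|E|\ge2$.

*Case 1: all $\partial_jf$ are constant.* Then $f=\alpha+\sum_i\beta_ix_i$, and some $\beta_j$ is negative. For $F=f^{(j)}$ and $z=y'$, the function $F|_{z=0}$ is non-constant and does not involve $y$, while $\partial_zF=\beta_jy$. So (2) holds.

*Case 2: some $\partial_kf$ is non-constant.* Since (2) fails, there are rationals $a_k,\alpha_k$ with
$$f=\alpha_k+(x_k+a_k)\,\partial_kf.$$
For $j\in E\setminus\{k\}$, the polynomial $\partial_jf=(x_k+a_k)\,\partial_j\partial_kf$ is non-zero and hence non-constant. So we also have $f=\alpha_j+(x_j+a_j)\,\partial_jf$. Substituting $x_j=-a_j$ and $x_k=-a_k$ gives $\alpha_j=\alpha_k=:\alpha$. Thus every $x_j+a_j$ divides $f-\alpha$, and multilinearity yields
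$$f=\alpha+\beta\prod_{j\in E}(x_j+a_j),\qquad\beta\ne0.$$

Suppose that one factor takes both a negative and a positive value on $\{0,1\}$. Choose two points at which the product of the other factors differs, and let $\mu$ be $1$ at one and $-1$ at the other. Then $\mu$ or $-\mu$ gives a dilemma, contrary to our assumption. Hence $f=\alpha\pm\prod_{j\in E}u_j(x_j)$ with non-constant $u_j\ge0$.

As $f$ is not tame, some $j$ satisfies $u_j(0)>u_j(1)$ if the sign is $+$, and $0<u_j(0)<u_j(1)$ if it is $-$. In both cases $f$ is non-increasing in $x_j$ and $u_j(0)\neq0$. We have
$$f^{(j)}=\alpha\pm\bigl(u_j(0)+(u_j(1)-u_j(0))\,yy'\bigr)\,u,$$
where $u$ is the non-constant product of the other factors. The functions $1,u,yu$ are linearly independent, so (2) holds for $z=y'$. ∎

**Example 5.3.** For $f=x_1(1-x_2)$ we have $f^{(2)}=x_1(1-yz)$, writing $z$ for $y'$. The choice $x_1=y=1$ pays $1-z$. The choice of $y=0$ and a uniformly random $x_1$ pays $1/2$. The first is better if $z=0$ and the second if $z=1$. A small perturbation gives both distributions full support.

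For the rest of the paper, fix a non-tame $f$. Fix also $F=f$ or $F=f^{(j)}$ as in Lemma 5.2, together with $\nu_0,\nu_1$ and $G$. Our nets have unit rates and are built from three components.

A *lottery* is an uncontrolled acyclic subnet that moves one token to a random exit through a sequence of uniform choices. Exits of probability zero are omitted. Parallel transitions can be made distinct by inserting intermediate places.

A *switch* of length $s$ is a chain of $s$ cells. In each cell, a controllable transition leads to exit 1 and an uncontrollable one leads to the next cell. After the last cell comes exit 0. A switch cannot be blocked. The controller can obtain exit 0 surely, or exit 1 with probability $1-2^{-s}$.

The *output net* receives a bit $d$ and a bit $z$, each as a token on one of two entry places.

- For each coordinate $i$ of $F$ it has places $e_{i,0},e_{i,1},e_i$ and transitions $e_{i,0}\to e_i$ and $e_{i,1}\to e_i$.
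- The entry places for $z$ are $e_{h,0}$ and $e_{h,1}$. From the entry place for $d$, a lottery draws $a\sim\nu_d$, and a transition then marks $e_{i,a_i}$ for all $i<h$.
- If coordinate $i$ is a variable of $f$, the goal place of that variable is $e_{i,1}$.
- If $F=f^{(j)}$, the two transitions leaving $e_{y,0}$ and $e_{y',0}$ are controllable. A further transition consumes $e_y$ and $e_{y'}$ and marks $g_j$.
- A final transition consumes all remaining places $e_i$, as well as $g_j$ if $F=f^{(j)}$, and marks $p_{\rm out}$.

If $F=f^{(j)}$, then $g_j$ is certainly marked when $yy'=1$. Otherwise the controller can prevent this, which never lowers the payoff. For both choices of $F$ we obtain the following property.

> **(O)** The payoff is at most $F(a,z)$. Equality holds if the controllable transitions of the output net are always deactivated.

Each net below consists of acyclic one-token threads whose forks and joins deliver exactly one $d$ and one $z$ to the output net, and each of its transitions can fire. It is therefore a sound SAFC workflow net.

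### 5.2 Complexity of constant policies

**Proposition 5.4.** *For non-tame $f$, the problem $f$-CPOL is NP-hard with unit rates, and hence NP-complete.*

*Proof.* Take a monotone 3-SAT instance with $r$ clauses, in which both kinds of clauses occur. A lottery chooses a clause uniformly. A transition then sends $z=1$ to the output net if the clause is positive and $z=0$ if it is negative. It also passes a token to at most two switches in series, which select a variable of the clause. Each variable has one switch, shared by all its clauses, whose exit is $d$.

Let $G^*$ be the average of $G(z,z)$ over the clauses. Let $\gamma$ and $\Gamma$ be the minimum and the maximum of the two positive numbers $G(z,z)-G(1-z,z)$.

If the formula is satisfiable, set the variable switches according to a model, let each clause select a true literal, and deactivate the controllable transitions of the output net. Then $\mathbb P(d\ne z)\le3\cdot2^{-s}$, and by (O) the value is at least $G^*-3\Gamma2^{-s}$.

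Suppose that the formula is unsatisfiable, and fix a constant policy. The exit distribution of a variable switch does not depend on the clause. Assign to each variable its more likely exit, breaking ties arbitrarily. Some clause is violated, and given that clause we have $d\ne z$ with probability at least $1/2$. By (O), the value is at most $\theta=G^*-\gamma/(2r)$.

It remains to choose $s=O(\log r)$ with $3\Gamma2^{-s}<\gamma/(2r)$. Membership in NP is Corollary 4.3. ∎

### 5.3 Complexity of adaptive policies

**Proposition 5.5.** *For SAFC nets with arbitrary reward functions, deciding $\mathrm{opt}(N)>\theta$ is in PSPACE. Moreover, $f$-GAIN is in PSPACE for every $f$.*

*Proof sketch.* Value iteration needs only $|T|$ rounds. Its tables and numbers have exponential size, but their bits can be recomputed on demand. See Appendix A.2. ∎

**Proposition 5.6.** *For non-tame $f$, the problems $f$-APOL and $f$-GAIN are PSPACE-hard with unit rates, and hence PSPACE-complete. In particular, some $f$-net with unit rates satisfies $\mathrm{opt}_c(N)<\mathrm{opt}(N)$.*

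*Proof sketch.* The bit $z$ is a fair coin that is tossed after $n$ parallel threads have finished. The bit $d$ is set by a switch in another thread, which runs at a random deadline. The controller benefits if the coin comes first, since it can then copy $z$.

Each of the $n$ threads represents a variable of a quantified Boolean formula, and the truth value influences the duration of the thread. The probability of meeting the deadline is a sum over deadlines of a product over threads. We choose the distributions so that this sum counts the satisfied clauses. Long chains of transitions of rate 1 serve as sufficiently precise timers. The full proof is in Appendix A.3. ∎

This completes the proof of Theorem 3.3.

**Corollary 5.7.** *The threshold problem for positional policies on SAFC nets is PSPACE-complete. It is already hard for sound nets with unit rates and the goal of marking one place while avoiding another.*

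## 6 Conclusion

On sound acyclic free-choice workflow nets, one algebraic condition on the objective determines both whether monitoring can help and how hard it is to find a best policy. Unless $\mathsf P=\mathsf{PSPACE}$, there is no fixed objective for which monitoring sometimes helps and the adaptive threshold problem is solvable in polynomial time.

**Related Work:** The model and the results for constant policies on general SAFC nets are from [16].

The tractability of sound free-choice models is a well-established theme. Esparza, Hoffmann and Saha [4] compute expected additive rewards in polynomial time, and Esparza, Muscholl and Walukiewicz [6] give a general framework for analyses that do not depend on the interleaving. Both allow cycles. We claim no novelty for the evaluation of sums and products in the absence of control. For the closely related sound acyclic deterministic negotiations, [5] decides in polynomial time whether some run visits a fixed number of nodes and avoids a given set.

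The closest result on control is due to Esparza and Hoffmann [3]. They solve two qualitative games on sound deterministic negotiations in polynomial time, using memoryless strategies, and name quantitative objectives as future work. To our knowledge, no classification of objectives has been given for SDPNs or for these models.

Several of our ingredients have classical counterparts. Recursion (1) has the form of the Bellman equations of branching MDPs [7], and the choice of $A_c$ by sorting is the argument for revenue-ordered assortments [15]. The factorization in Lemma 5.2 is a Boolean version of Keeney's theorem on additive and multiplicative utilities [11]. The sign conditions in Definition 3.2 additionally account for blocking. Payoffs with memoryless optimal strategies have been classified for weighted averages in games on graphs [2].

Simulating universal quantifiers by coins goes back to Papadimitriou [13]. Computing expected completion times without control is #P-hard for PERT networks [9] and for sound timed workflow nets [12]. In Proposition 5.6 the objective does not mention time, which matters only through the information available to the controller.

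**Future Work:** The gap in our PSPACE reduction is exponentially small, so it does not settle approximation up to a constant additive error. It would also be interesting to classify objectives for sound nets with cycles. The lower bounds carry over, whereas Section 4 relies on places being marked at most once.

## A Proofs

### A.1 Proof of Lemma 2.1

(1) Suppose that $t$ is immediately followed by $t'$, whose cell is earlier in the order. Then $t^\bullet\cap{}^\bullet t'=\emptyset$, so the two transitions can be swapped. Repeated swaps sort the sequence. In a sorted sequence, all producers of a place precede all its consumers, so by safety the place receives at most one token. As pre-sets are non-empty, no cell fires twice.

(2) Take a reachable marking containing $p\neq q$ and a path $p\to t\to p'\to\dots\to q$, with the path as short as possible among all counterexamples. Take a sorted firing sequence from this marking to $\{p_{\rm out}\}$. It fires the cell $c$ of $t$, since $p$ has to be emptied. The prefix before this step does not consume $q$, because a cell consuming $q$ comes after $c$.

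Fire $t$ after this prefix. If $p'=q$, this violates safety. Otherwise the new marking contains $p'$ and $q$, which is a shorter counterexample. ∎

### A.2 Proof of Proposition 5.5

Scale the rates to integers, and likewise the rewards together with $\theta$. For $m,M\subseteq P$, put $v_0(m,M)=V(M)$. For $D\subseteq C$, let $A$ be the set of transitions outside $D$ that are enabled in $m$, and define
$$v_{i+1}(m,M)=\max_{D\subseteq C}\begin{cases}V(M)&\text{if }A=\emptyset,\\[2pt] \sum_{t\in A}\frac{\Lambda(t)}{\Lambda(A)}\,v_i\bigl((m\setminus{}^\bullet t)\cup t^\bullet,\,M\cup t^\bullet\bigr)&\text{otherwise.}\end{cases}$$
Runs have length at most $|T|$, so $\mathrm{opt}(N)=v_{|T|}(m_0,m_0)$.

Let $\lambda=\Lambda(T)!$. For $i\le|T|$, the numbers $\lambda^iv_i(m,M)$ are integers, and their table has at most exponential size. Each table is obtained from the previous one by a constant number of stages of iterated addition, iterated multiplication, division and comparison. These operations are computable in space logarithmic in the length of their input [10], which here is polynomial space.

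We compose the $|T|$ rounds by recomputing a bit of the previous table whenever it is needed. This takes polynomial space in total, as does the final comparison with $\lambda^{|T|}\theta$.

For $f$-GAIN, first compute $\mathrm{opt}_c(N)$ by enumerating all $D$ and applying Corollary 4.3. Then use this number as the threshold. ∎

### A.3 Proof of Proposition 5.6

Let $\Psi=Q_1b_1\dots Q_nb_n\,\varphi$, where $\varphi$ has $r\ge1$ clauses with three distinct variables each. Let $\mathrm{viol}(b)$ be the number of clauses violated by $b\in\{0,1\}^n$.

**Step 1: Counting clauses by products.** With each clause we associate 21 *patterns*, which are assignments to its three variables:

- four copies of each assignment that makes exactly one literal true;
- two copies of each assignment that makes exactly two literals true;
- three copies of the assignment that makes all three true.

Sum $2^{-\mathrm{dist}}$ over these patterns, where $\mathrm{dist}$ is the Hamming distance from $b$ on the three variables. If $b$ makes $0,1,2,3$ literals true, the respective sums are
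$$6+\tfrac32+\tfrac38=\tfrac{63}8,\qquad6+\tfrac94+\tfrac34=9,\qquad\tfrac92+3+\tfrac32=9,\qquad3+3+3=9.$$
Number all patterns from $1$ to $k=21r$. Let $\chi_{ij}(b_i)$ be $1$ if pattern $j$ gives variable $i$ the value $1-b_i$, and $0$ otherwise. Then
$$\sum_{j=1}^k\prod_{i=1}^n2^{-\chi_{ij}(b_i)}=9r-\tfrac98\,\mathrm{viol}(b).\tag{3}$$

**Step 2: Durations and deadline.** Given $b_i$, draw $L_i\in\{1,\dots,k+1\}$ as follows. Toss a fair coin until the first tail or the $k$-th head, and let $Y$ be the number of heads. Let $L_i$ be the least $j\in\{1,\dots,k\}$ with $Y\ge k-j+\chi_{ij}(b_i)$, or $k+1$ if there is none. These bounds lie between $0$ and $k$ and are non-increasing in $j$. Hence
$$\mathbb P(L_i\le j)=2^{-(k-j)-\chi_{ij}(b_i)}\qquad(1\le j\le k).$$

To draw the deadline $J$, choose $j\in\{1,\dots,k\}$ uniformly. Put $J=j$ if $nj$ fair coins all show heads, and $J=0$ otherwise. So $\mathbb P(J=j)=2^{-nj}/k$ for $j\geq 1$.

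All these draws are lotteries of polynomial size. For fixed $b$ and independent draws, (3) gives
$$W(b):=\mathbb P\bigl(\max_iL_i\le J\bigr)=\frac{2^{-nk}}k\Bigl(9r-\tfrac98\,\mathrm{viol}(b)\Bigr).\tag{4}$$
Put $W^*=9r\,2^{-nk}/k$ and $\delta=2^{-n(k+1)}/k$. Note that $\delta<W^*<1$.

**Step 3: The net.** A *block* is a chain of $K$ uncontrollable transitions, and a *delay of $\tau$* is a chain of $\tau$ blocks. The net $N_\Psi$ begins by forking into threads $0,\dots,n$. A thread remembers the values it needs by using separate copies of its later parts.

Thread $i\ge1$ performs the following steps:

1. It passes a delay of $i$.
2. It determines $b_i$, by a switch if $Q_i=\exists$ and by a fair coin if $Q_i=\forall$.
3. It passes a delay of $n+1-i$.
4. It draws $L_i$ and passes a delay of $2L_i$.

One transition joins threads $1,\dots,n$, after which a fair coin determines $z$.

Thread $0$ passes a delay of $n+1$, draws $J$, passes a delay of $2J+1$, and determines $d$ by a switch. The bits $d$ and $z$ enter the output net.

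The *nominal time* of a step is the number of blocks that precede it, taking the maximum at the join:

| Step | Nominal time |
|---|---|
| determining $b_i$ | $i$ |
| drawing $L_i$ or $J$ | $n+1$ |
| tossing $z$ | $n+1+2\max_iL_i$ |
| determining $d$ | $n+2+2J$ |

The last two times are never equal. The coin $z$ nominally precedes $d$ iff $\max_iL_i\le J$, in which case we say that *the race is won*.

All nominal times are at most $H=n+2k+3$. Let $s$ be the length of the switches, to be chosen below. Let $S$ be the number of transitions outside blocks, which does not depend on $K$. Put $K=1600H^2Ss$.

**Step 4: Clocks.** We generate runs from the following independent random variables. A cell $c$ without controllable transitions gets a uniformly random outcome and an exponential clock of rate $|c|$. In the other cells, each transition gets its own exponential clock of rate 1.

A clock runs while its transitions are enabled and active, and it causes the corresponding firing when it expires. By memorylessness, the firing sequence has the correct distribution under every policy. Ties have probability zero.

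Call the vector $\omega$ of all clock values *good* if the following conditions hold:

- every clock outside the blocks is at most $s$;
- the clocks of each block sum to within $K/(20H)$ of $K$;
- every switch has a cell in which the controllable transition has the smaller clock.

By the Chernoff bound, a sum of $K$ independent exponentials of rate 1 deviates from $K$ by more than $\varepsilon K$ with probability at most $2e^{-\varepsilon^2K/4}$, for $0<\varepsilon\le1$. For $\varepsilon=1/(20H)$, this is at most $2e^{-s}$. The first condition fails for a given clock with probability at most $e^{-s}$, and the third fails for a given switch with probability $2^{-s}$. The number of blocks is polynomial in $|\Psi|$, and $S\le s\cdot\mathrm{poly}(|\Psi|)$. Thus
$$\eta:=\mathbb P(\omega\text{ is not good})\le\mathrm{poly}(|\Psi|)\cdot s\,2^{-s}.$$

Let $\omega$ be good. No cell outside the output net can be blocked, and a token stays in a switch cell no longer than its uncontrollable clock. Along any causal chain leading to the output net, the steps outside blocks therefore take total time at most $Ss\le K/20$. The blocks deviate by at most $K/20$ in total.

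Hence, under every policy, a step in the table with nominal time $\tau$ takes place within $K/10$ of time $K\tau$. In particular, steps with different nominal times occur in their nominal order.

**Step 5: The optimal value.** Put
$$G^+=\frac{G(0,0)+G(1,1)}2,\qquad G^-=\max_d\frac{G(d,0)+G(d,1)}2,$$
and let $d^*$ attain the maximum. The dilemma gives $\Delta:=G^+-G^->0$. Let $\|f\|$ be the largest absolute value of $f$.

*Suppose that $\Psi$ is false.* Fix any policy and a good $\omega$. The run is now a function of the outcomes, and changing the outcome of a cell does not affect the run before that cell fires.

By Step 4, each existential $b_i$ is therefore a function of the universal coins with smaller index. These functions form a strategy for the existential player. Since $\Psi$ is false, at least one vector of universal coins leads to a violated clause, so $\mathbb E[\mathrm{viol}(b)\mid\omega]\ge2^{-n}$. The outcomes of the lotteries for the $L_i$ and $J$ are independent of $b$. By (4), the race is won with conditional probability at most $W^*-\delta$.

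The lottery for $a$ starts only after $d$ is determined. By (O), the conditional expected payoff is thus at most $\mathbb E[G(d,z)\mid\omega]$. Whether the race is won does not depend on the outcome $z$. If it is won, we use $G(d,z)\le G(z,z)$, which averages to $G^+$. If it is lost, then $d$ is determined before the coin $z$ fires and does not depend on its outcome, so the average is at most $G^-$. Taking the remaining clock vectors into account, we obtain
$$\mathrm{opt}(N_\Psi)\le G^-+\Delta(W^*-\delta)+2\eta\|f\|.\tag{5}$$

*Suppose that $\Psi$ is true.* Consider the following policy. At each existential switch, it aims at the value prescribed by a winning strategy, by activating all or none of the controllable transitions. At the switch for $d$, it aims at $z$ if that coin has been tossed, and at $d^*$ otherwise. It always deactivates the controllable transitions of the output net.

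For good $\omega$, the aim does not change while a token traverses a switch, and every switch delivers the value aimed at. So $\mathrm{viol}(b)=0$, the race is won with probability $W^*$, and
$$\mathrm{opt}(N_\Psi)\ge G^-+\Delta W^*-2\eta\|f\|.\tag{6}$$

Choose $s$, polynomial in $|\Psi|$, such that $2\eta\|f\|<\Delta\delta/4$. Then $N_\Psi$ can be built in polynomial time. Choose a dyadic rational $\kappa\in[W^*-\frac34\delta,\,W^*-\frac14\delta]$ of polynomial length, and put $\theta=G^-+\Delta\kappa$. By (5) and (6), $\mathrm{opt}(N_\Psi)>\theta$ iff $\Psi$ is true. This proves that $f$-APOL is PSPACE-hard.

**Step 6: The gain from monitoring.** Obtain $N'_\Psi$ by adding an initial cell with two transitions. The controllable one starts $N_\Psi$. The uncontrollable one starts a lottery that draws $z$ uniformly and independently sets $d=z$ with probability $\kappa$ and $d=d^*$ otherwise. Both bits are then sent to the output net. This lottery has polynomial size, since the probability $\kappa\in(0,1)$ is realized by comparing fair bits with its binary expansion.

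By (O), the best value in the new branch is $\theta$, and it is attained by a constant policy. In $N_\Psi$, a constant policy makes $d$ and $z$ independent and so has value at most $G^-<\theta$. Therefore
$$\mathrm{opt}_c(N'_\Psi)=\theta,\qquad\mathrm{opt}(N'_\Psi)=\max\Bigl\{\theta,\ \frac{\theta+\mathrm{opt}(N_\Psi)}2\Bigr\}.$$
The second value exceeds the first iff $\Psi$ is true. Hence $f$-GAIN is PSPACE-hard, and every true $\Psi$ gives an $f$-net with unit rates on which constant policies are suboptimal. Membership in PSPACE is Proposition 5.5. ∎
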